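# Hybrid steepest-descent method with cancelling errors in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm. Let $T:X\to X$ be nonexpansive, with a nonempty fixed point set $C$ that meets every nonempty bounded closed convex $T$-invariant set, and let $F:X\to X$ be strongly accretive and Lipschitzian. We study the hybrid steepest-descent method for $VI^*(F,C)$ with vanishing, non-summable steps and relaxation parameters bounded away from $1$. We prove strong convergence under errors that need be neither summable nor of smaller order than the steps. It suffices that, on consecutive blocks of indices over which the steps add up to about one, the errors have bounded total norm, are nearly finite-dimensional, and have vanishing partial sums. Suppose moreover that $X$ is separable, $\dim X\ge2$ and the relaxation parameters are bounded away from $0$. Then these three conditions characterize the errors that preserve convergence for all such $T$ and $F$ under all equivalent uniformly Gâteaux differentiable norms. For a fixed $p$-uniformly smooth norm, larger telescoping errors may be added, and our bound on them is sharp in $L^r$, $1<r<\infty$, with $p=\min\{r,2\}$.

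*MSC (2020):* Primary 47H09; Secondary 47H10, 47J20, 47J25, 46B03.

*Keywords:* Fixed point, hybrid steepest-descent method, nonexpansive mapping, variational inequality, cancelling errors.

## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality mapping $J$, let $T:X\to X$ be nonexpansive with $C=Fix(T)\ne\emptyset$, and let $F:X\to X$. The variational inequality $VI^*(F,C)$ asks for a point $x^*\in C$ with
$$\langle Fx^*,J(x-x^*)\rangle\ge0,\qquad \forall x\in C.$$
In a Hilbert space, Yamada [26] solved it without projecting onto $C$, by the hybrid steepest-descent method $x_{n+1}=Tx_n-\lambda_nFTx_n$. Xu and Kim [25] relaxed his conditions on the steps, and Ceng, Ansari and Yao [2] carried the method over to Banach spaces.

Saeidi and Haydari [17] introduced errors. They assume that $X$ is reflexive with weakly sequentially continuous $J$, and that $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$. Their main theorem [17, Theorem 3.1] states that, for every bounded $\{y_n\}$, the sequence
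$$\begin{cases}z_n=\alpha_nTx_n+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\beta_n)x_n+\beta_n\{z_n-\lambda_nFz_n\}\end{cases}\tag{1.1}$$
converges in norm to $x^*$, provided that
$$\lambda_n\to0,\quad \sum_n\lambda_n=\infty,\quad \frac{1-\alpha_n}{\lambda_n}\to0,\quad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1 .$$

For related methods without errors, larger classes of spaces and operators are known. Suzuki [19] and Chidume and Chidume [3] treat the averaged Halpern iteration under a uniformly Gâteaux differentiable norm. Ofoedu [14] treats Lipschitzian strongly accretive operators in $q$-uniformly smooth spaces.

The deterministic conditions on errors that we know for these methods are all conditions on size: the errors are $o(\lambda_n)$ or summable. See [10, 17, 24] and the recent paper [7]. Cancellation between errors is well understood in stochastic approximation, which corresponds to $T=I$. There the condition of Kushner and Clark [12] on partial sums is necessary and sufficient, as Wang, Chong and Kulkarni [23] showed in Hilbert spaces. For general $T$ it is not sufficient, because $T$ acts at full strength in every step and can turn an oscillation into a drift.

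In this paper we determine what must be added to it. Put $\gamma_n=\beta_n\lambda_n\in[0,1]$ and suppose that $\sum\gamma_n=\infty$. Let $N_0=0$, and let $N_{j+1}$ be the least integer with $\sum_{N_j\le n<N_{j+1}}\gamma_n\ge1$. We call $W_j=\{N_j,\dots,N_{j+1}-1\}$ the $j$-th *window*. Thus $1\le\sum_{n\in W_j}\gamma_n<2$. A sequence $\{c_n\}\subset X$ is called *admissible* if it satisfies the following conditions:

$(E1)$ $\sup_j\sum_{n\in W_j}\|c_n\|<\infty$;

$(E2)$ for each $\varepsilon>0$ there is a finite-dimensional subspace $E\subset X$ with $\limsup_j\sum_{n\in W_j}\operatorname{dist}(c_n,E)\le\varepsilon$;

$(E3)$ $\max\{\|\sum_{n\in I}c_n\|: I\subset W_j\text{ an interval}\}\to0$ as $j\to\infty$.

Condition $(E3)$ is that of Kushner and Clark.

Under hypothesis $(H)$ of Section 2, which covers the setting of [17], we show that admissible errors may be added to (1.1) without loss of convergence (Theorem 3.1). The theorem also allows a telescoping error, which may be as large as $o(\lambda_n^{1/p})$ if $X$ is $p$-uniformly smooth. It requires neither $\delta+\lambda>1$ nor $\liminf\beta_n>0$.

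Conversely, let $\lambda_n$ and $\beta_n$ be as in [17]. In every separable reflexive space of dimension at least two, the admissible sequences are exactly the errors tolerated under all equivalent uniformly Gâteaux differentiable norms (Theorem 3.4). For spaces isomorphic to a Hilbert space, this remains true if only the norms and operators of [17] are allowed (Theorem 5.1). For one fixed norm we do not describe all tolerated errors, but we show that the bound on the telescoping part is exact in $L^r$, $1<r<\infty$ (Theorem 3.5).

The usual proofs compare the iterates with $x^*$ only. Here the main step is to prove first that the iterates are relatively compact, by following their asymptotic centers through each window.

## 2. Preliminaries

The norm of $X$ is uniformly Gâteaux differentiable if and only if $J$ is single-valued and $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets for each $h\in X$ (see [6, 21]). This continuity is then uniform for $h$ in a compact set. A mapping $F$ is $\delta$-strongly accretive if $\langle Fx-Fy,J(x-y)\rangle\ge\delta\|x-y\|^2$ for all $x,y$. We may always take $0<\delta\le1$.

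We work under the following hypothesis.

$(H)$ *$X$ is reflexive and its norm is uniformly Gâteaux differentiable. The mapping $T:X\to X$ is nonexpansive, and $C=Fix(T)$ is nonempty and meets every nonempty bounded closed convex $T$-invariant set. The mapping $F:X\to X$ is $\delta$-strongly accretive and $L$-Lipschitzian.*

The condition on invariant sets holds if $T$ is a retraction. By Kirk's theorem [11] it also holds if $X$ has normal structure, for instance if $X$ is uniformly smooth. According to the preprint [15] it holds in every reflexive space, but we do not use this.

The assumptions of [17] imply $(H)$. Indeed, let $X$ be reflexive with weakly sequentially continuous $J$. Then $X$ has normal structure [9]. If two bounded sequences satisfy $x_n-x_n'\to0$, passing to weakly convergent subsequences gives $\langle h,Jx_n-Jx_n'\rangle\to0$. So the norm is uniformly Gâteaux differentiable. Finally, a $\lambda$-strictly pseudocontractive mapping is $(1+1/\lambda)$-Lipschitzian.

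A sequence $\varepsilon_n\ge0$ is called *negligible* if $\sum_{n\in W_j}\varepsilon_n\to0$. Summable sequences and sequences that are $o(\gamma_n)$ are negligible. The admissible sequences form a linear space, which contains every $\{c_n\}$ with $\{\|c_n\|\}$ negligible and is unchanged by equivalent renorming.

We measure smoothness in the direction $s$ by
$$\sigma(s)=\sup_{\|x\|\le1}\Big\{\tfrac12\big(\|x+s\|^2+\|x-s\|^2\big)-\|x\|^2\Big\}.$$
This function is convex and $\sigma(0)=0$. In a Hilbert space $\sigma(s)=\|s\|^2$.

Suppose that $X$ is $p$-uniformly smooth, $1<p\le2$, that is, its modulus of smoothness is at most $ct^p$. For $x\neq0$ put $D=\frac12(\|x+s\|+\|x-s\|)-\|x\|$. Then $0\le D\le\min\{\|s\|,c\|x\|^{1-p}\|s\|^p\}$, and the expression in braces is at most $2\|x\|D+D^2+\|s\|^2$. Hence
$$\sigma(s)\le2c\|s\|^p+2\|s\|^2.\tag{2.1}$$

**Lemma 2.1.** ([21]) *In a smooth Banach space, $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.*

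**Lemma 2.2.** ([4, Theorem 1 and Section 3.2]) *Let $T$ be a nonexpansive self-mapping of a normed space, let $Tq=q$, and let $w_{k+1}=(1-\beta_k)w_k+\beta_kTw_k$ with $\beta_k\in[0,1]$ for $m\le k<n$. Then*
$$\|w_n-Tw_n\|\le 2\|w_m-q\|\Big(\pi\sum_{k=m}^{n-1}\beta_k(1-\beta_k)\Big)^{-1/2}.$$

The next two lemmas follow the asymptotic center argument of Reich [16] and Takahashi and Ueda [22].

**Lemma 2.3.** *Assume $(H)$. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, let $\{w_n\}$ be bounded, and put $\varphi(y)=\lim_{\mathcal U}\|w_n-y\|^2$.*

1) *If $w_n-Tw_n\to0$, then $\varphi$ attains its minimum over $X$ at a point of $C$.*

2) *Given $R,\varepsilon>0$ and a compact set $K\subset X$, there is $\eta>0$, independent of $\{w_n\}$, with the following property. If $\sup_n\|w_n-q\|\le R$ and $\varphi(q)\le\inf\varphi+\eta$, then*
$$\lim_{\mathcal U}\max_{h\in K}|\langle h,J(w_n-q)\rangle|\le\varepsilon.$$

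*Proof.* 1) The function $\varphi$ is convex, continuous and coercive, and $\varphi(Ty)\le\varphi(y)$. Its set of minimizers is therefore nonempty, bounded, closed, convex and $T$-invariant.

2) We may assume that $K=-K$. Choose $t>0$ such that $|\langle h,J(x-th)-Jx\rangle|\le\varepsilon/2$ for $\|x\|\le R$ and $h\in K$, and put $\eta=t\varepsilon$. By Lemma 2.1,
$$2t\Big(\lim_{\mathcal U}\langle h,J(w_n-q)\rangle-\frac\varepsilon2\Big)\le\varphi(q)-\varphi(q+th)\le t\varepsilon .$$
Since $K$ is compact, the maximum over $K$ commutes with the limit. □

**Lemma 2.4.** *Under $(H)$, $VI^*(F,C)$ has a unique solution $x^*$.*

*Proof.* A continuous strongly accretive self-mapping of a Banach space is onto [5, Theorem 13.1]. So there are points $w_n$ with $w_n-Tw_n+\frac1nFw_n=0$. For $q\in C$ we have $\langle w_n-Tw_n,J(w_n-q)\rangle\ge0$, and hence
$$\langle Fw_n,J(w_n-q)\rangle\le0,\qquad \delta\|w_n-q\|^2\le-\langle Fq,J(w_n-q)\rangle .$$
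Thus $\{w_n\}$ is bounded and $w_n-Tw_n\to0$. Let $x^*\in C$ be a minimizer given by Lemma 2.3. By part 2) of that lemma and the second inequality, $w_n\to x^*$ along $\mathcal U$. The first inequality then shows that $x^*$ is a solution. If $x'$ is another solution, adding the two variational inequalities gives $\delta\|x^*-x'\|^2\le0$. □

The following computation is of the kind used by Liu [13].

**Lemma 2.5.** *Under $(H)$, for all sufficiently small $\lambda>0$ and all $y,q\in X$,*
$$\|y-q-\lambda(Fy-Fq)\|\le(1-\delta\lambda/2)\|y-q\|.$$

*Proof.* Put $y'=y-\lambda(Fy-Fq)$. By strong accretivity,
$$(1+\lambda\delta)\|y'-q\|\le\|y'-q+\lambda(Fy'-Fq)\|=\|y-q+\lambda(Fy'-Fy)\|\le(1+\lambda^2L^2)\|y-q\|.$$
For small $\lambda$ we have $(1+\lambda^2L^2)/(1+\lambda\delta)\le1-\delta\lambda/2$. □

In Hilbert spaces it is known that evaluating a cocoercive operator at a shifted point causes only a second-order loss (see Svaiter [20]). The next lemma is a substitute that holds in every normed space.

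**Lemma 2.6.** *Let $\Lambda\ge1$ be an integer, $0\le\beta\le1-1/\Lambda$ and $\|s\|\le1/\Lambda$. Then, for all $x,y\in X$,*
$$\|(1-\beta)x+\beta y-s\|^2\le\|x-s\|^2+\beta(\|y\|^2-\|x\|^2)+2\Lambda\beta(1+\|x-s\|)\sigma(s).$$

*Proof.* Put $f(t)=\|x-s+ts\|^2$ and $k=\beta/(1-\beta)\le\Lambda$. The left side is at most $(1-\beta)f(-k)+\beta\|y\|^2$, and $f(1)=\|x\|^2$. Since $f$ is convex,
$$\begin{aligned}(1-\beta)f(-k)+\beta f(1)-f(0)&\le\frac\beta\Lambda\{f(\Lambda)+f(-\Lambda)-2f(0)\}\\&=\frac\beta\Lambda\sum_{|i|<\Lambda}(\Lambda-|i|)\{f(i+1)+f(i-1)-2f(i)\}.\end{aligned}$$
For $|i|<\Lambda$ the point $x-s+is$ has norm at most $R=1+\|x-s\|$. So each second difference is at most $2R^2\sigma(s/R)\le2R\sigma(s)$. Finally, $\sum_{|i|<\Lambda}(\Lambda-|i|)=\Lambda^2$. □

Our last lemma is a version of Xu's lemma [24] for windows.

**Lemma 2.7.** *Let $0<\tau\le1$, $a_n\ge0$ and $a_{n+1}\le(1-\tau\gamma_n)a_n+b_n$ for large $n$. Put $A_j=\max\{a_n:N_j\le n\le N_{j+1}\}$. Let $B_j\ge0$ be the largest sum of the $b_n$ over a possibly empty interval in $W_j$.*

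1) *If $B_j\le M(1+\sqrt{A_j})+o(1)A_j$ for some constant $M$, then $\{a_n\}$ is bounded.*

2) *If $B_j\to0$, then $a_n\to0$.*

*Proof.* Iterate the inequality from $N_j$ to $n\le N_{j+1}$. The coefficient $\prod_{k<i<n}(1-\tau\gamma_i)$ of $b_k$ lies in $[0,1]$ and is nondecreasing in $k$. Summation by parts gives, for large $j$,
$$A_j\le a_{N_j}+B_j,\qquad a_{N_{j+1}}\le e^{-\tau}a_{N_j}+B_j.$$
This proves 2). In case 1), choose $\eta\in(0,1)$ with $e^{-\tau}+\eta/(1-\eta)<1$. There is a constant $M'$ such that $B_j\le\eta A_j+M'$ for large $j$. Then $B_j\le(\eta a_{N_j}+M')/(1-\eta)$, so $\{a_{N_j}\}$ and $\{A_j\}$ are bounded. □

## 3. Iterative methods with cancelling sequential errors

**Theorem 3.1.** *Assume $(H)$. Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{\lambda_n\}\subset(0,1]$ satisfy:*

$(C1)$ $\lambda_n\to0$;

$(C2)$ $\sum_{n=0}^\infty\beta_n\lambda_n=\infty$;

$(C3)$ $\{\beta_n(1-\alpha_n)\}$ *is negligible;*

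$(C4)$ $\limsup_n\beta_n<1$.

*Let $e_n=c_n+s_{n+1}-s_n$, where $\{c_n\}$ is admissible, $s_n\to0$ and $\{\beta_n\sigma(s_n)\}$ is negligible. Let $x_0\in X$ and*
$$\begin{cases}z_n=\alpha_nTx_n+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\beta_n)x_n+\beta_n\{z_n-\lambda_nFz_n\}+e_n,\end{cases}\tag{3.1}$$
*where $\|y_n\|\le\ell(1+\|x_n\|)$ for some constant $\ell$. Then $x_n$ tends in norm to the solution $x^*$ of $VI^*(F,C)$.*

*Proof.* Put $F_n=I-\lambda_nF$, $\zeta_n=Tx_n$ and $r_n=\beta_n(F_nz_n-F_n\zeta_n)$. Then $\|r_n\|\le(1+L)\beta_n(1-\alpha_n)\|y_n-Tx_n\|$. So, by $(C3)$, there is a negligible sequence $\{\varepsilon_n'\}$ such that
$$x_{n+1}=(1-\beta_n)x_n+\beta_nF_n\zeta_n+r_n+e_n,\qquad\|r_n\|\le\varepsilon'_n(1+\|x_n\|).\tag{3.2}$$
For use in Section 4, we rely only on (3.2) and the following properties of $\zeta_n$:
$$\|\zeta_n-q\|\le\|x_n-q\|\ \ (q\in C),\qquad \zeta_n-Tx_n\to0\ \text{ if $\{x_n\}$ is bounded}.\tag{3.3}$$

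As is customary for accumulated noise (see [1, 18]), we pass to the shifted iterates $u_n=x_n-s_n$. Put $\tau=\delta/4$, and fix an integer $\Lambda$ with $\beta_n\le1-1/\Lambda$ for large $n$. The proof has six steps.

**Step 1.** *For each $q\in C$ there is a negligible sequence $\{\varepsilon_n(q)\}$ such that, for large $n$,*
$$\begin{aligned}\|u_{n+1}-q\|^2\le{}&(1-\tau\gamma_n)\|u_n-q\|^2+2\langle c_n-\gamma_nFq,J(u_{n+1}-q)\rangle\\&+\varepsilon_n(q)\big(1+\|u_n-q\|^2+\|u_{n+1}-q\|^2\big).\end{aligned}$$

By (3.2), $u_{n+1}-q=v_n+c_n-\gamma_nFq+r_n$, where
$$v_n=(1-\beta_n)(x_n-q)+\beta_nw_n-s_n,\qquad w_n=\zeta_n-q-\lambda_n(F\zeta_n-Fq).$$
For large $n$, Lemma 2.5 and (3.3) give $\|w_n\|^2\le(1-\delta\lambda_n/2)\|x_n-q\|^2$. Also $\|x_n-q\|^2\ge\frac12\|u_n-q\|^2-\|s_n\|^2$. Hence Lemma 2.6 yields
$$\|v_n\|^2\le(1-\tau\gamma_n)\|u_n-q\|^2+\gamma_n\|s_n\|^2+2\Lambda\beta_n\sigma(s_n)(1+\|u_n-q\|).$$
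Now apply Lemma 2.1 and the bound $\|r_n\|\le\varepsilon_n'(2+\|q\|+\|u_n-q\|)$. The assertion follows because $\gamma_n\|s_n\|^2$, $\beta_n\sigma(s_n)$ and $\varepsilon_n'$ are negligible.

**Step 2.** *$\{x_n\}$ is bounded.*

By Step 1 and $(E1)$, part 1) of Lemma 2.7 applies to $a_n=\|u_n-x^*\|^2$. So $\{u_n\}$ and $\{x_n\}$ are bounded, and $\{\|r_n\|\}$ is negligible. Multiplying $\varepsilon_n(q)$ by a constant, we have, for $q\in C$ and large $n$,
$$\|u_{n+1}-q\|^2\le(1-\tau\gamma_n)\|u_n-q\|^2+2\langle c_n-\gamma_nFq,J(u_{n+1}-q)\rangle+\varepsilon_n(q).\tag{3.4}$$
Fix $R>0$ with $\|x^*\|\le R$ and $\|u_n\|\le R$ for all $n$, and put
$$M=48R\sup_{\|q\|\le2R}\max\{1,\|Fq\|\}.$$

**Step 3.** *$x_n-Tx_n\to0$, and hence $u_n-Tu_n\to0$.*

Fix $S>0$. For large $n$, let $m=m(n)$ be the largest integer with $\sum_{m\le k<n}\beta_k\ge S$. Then $m\to\infty$, this sum is at most $S+1$, and $\sum_{m\le k<n}\gamma_k\to0$. So $[m,n)$ eventually meets at most two windows. By $(E3)$, $s_n\to0$ and Step 2, the sums $f_k=\sum_{m\le i<k}(e_i+r_i)$ tend to $0$ as $n\to\infty$, uniformly in $k\in[m,n]$.

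The points $x_k'=x_k-f_k$ satisfy
$$x'_{k+1}=(1-\beta_k)x_k'+\beta_kTx_k'+\beta_kg_k,\qquad g_k=F_k\zeta_k-f_k-Tx_k'.$$
Here $\|g_k\|\le\|\zeta_k-Tx_k\|+\lambda_k\|F\zeta_k\|+2\|f_k\|$, which tends to $0$ uniformly. Let $x_k''$ obey the same recursion without $g_k$, starting from $x_m''=x_m$. By nonexpansiveness,
$$\|x_n-x_n''\|\le\|f_n\|+(S+1)\max_{m\le k<n}\|g_k\|\to0.$$
Lemma 2.2 now gives
$$\limsup_n\|x_n-Tx_n\|\le2\sup_k\|x_k-x^*\|\,(\pi S/\Lambda)^{-1/2}.$$
Let $S\to\infty$.

**Step 4.** *$\{u_n\}$ is relatively compact, and its cluster points lie in $C$.*

Let $\mu\le R^2$ be the supremum of $\min_y\lim_{\mathcal U}\|u_n-y\|^2$ over all free ultrafilters $\mathcal U$. It suffices to show that $\mu=0$. Indeed, by Lemma 2.3, $u_n$ then converges in norm to a point of $C$ along every free ultrafilter.

Fix $\mathcal U$ and $\varepsilon>0$, and take $E$ from $(E2)$. For $n\in W_j$ with $j\ge1$, put $m_n=N_{j-1}$. For $m_n\le k\le n$ define
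$$P_n(k)=\prod_{i=m_n}^{k-1}(1-\tau\gamma_i)^{-1},\quad t_n(k)=\sum_{i=m_n}^{k-1}(\gamma_i+\|c_i\|),\quad d_n(k)=\sum_{i=m_n}^{k-1}\operatorname{dist}(c_i,E).$$
Since $1\le\sum_{i=m_n}^{n-1}\gamma_i\le4$ and $\tau\le1/4$, we have $1\le P_n(k)\le e^2<8$ and $P_n(n)\ge e^\tau$. The numbers $t_n(n)$ are bounded by $(E1)$, and $\limsup_n d_n(n)\le2\varepsilon$.

Call a sequence of integers $\kappa=(\kappa_n)$ with $m_n\le\kappa_n\le n$ a *position*, and order positions termwise. Put
$$t(\kappa)=\lim_{\mathcal U}t_n(\kappa_n),\qquad d(\kappa)=\lim_{\mathcal U}d_n(\kappa_n),$$
$$\Phi(\kappa,y)=\lim_{\mathcal U}P_n(\kappa_n)\|u_{\kappa_n}-y\|^2,\qquad g(\kappa)=\min_{y\in X}\Phi(\kappa,y).$$
By Step 3 and Lemma 2.3, the minimum is attained at some $q_\kappa\in C$. Comparison with $y=0$ gives $\|q_\kappa\|\le2R$.

Multiply (3.4), at the index $k$, by $P_n(k+1)$ and sum. For $\kappa\le\kappa'$ and $q\in C$ we get
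$$\Phi(\kappa',q)\le\Phi(\kappa,q)+16\lim_{\mathcal U}\sum_{k=\kappa_n}^{\kappa_n'-1}|\langle c_k-\gamma_kFq,J(u_{k+1}-q)\rangle|.\tag{3.5}$$
In particular,
$$g(\kappa')\le\Phi(\kappa',q_\kappa)\le g(\kappa)+M\{t(\kappa')-t(\kappa)\}.\tag{3.6}$$
Put $G(\kappa)=g(\kappa)-32\varepsilon\,t(\kappa)-48R\,d(\kappa)$.

*Claim. For each $\kappa$ there is $\vartheta>0$ such that $G(\kappa')\le G(\kappa)$ whenever $\kappa'\ge\kappa$ and $t(\kappa')\le t(\kappa)+\vartheta$.*

Let $q=q_\kappa$, and let $K$ consist of $Fq$ and the closed unit ball of $E$. Take $\eta$ from Lemma 2.3 for $3R$, $\varepsilon$ and $K$, and put $\vartheta=\eta/(2M)$. Given $\kappa'$, choose $\kappa_n''$ to maximize $\max_{h\in K}|\langle h,J(u_k-q)\rangle|$ over $\kappa_n\le k\le\kappa'_n$.

If $g(\kappa'')\le g(\kappa)-\eta/2$, then (3.6) gives $g(\kappa')\le g(\kappa'')+M\vartheta\le g(\kappa)$. Hence $G(\kappa')\le G(\kappa)$.

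Otherwise, (3.6) gives $\Phi(\kappa'',q)\le g(\kappa)+\eta/2\le g(\kappa'')+\eta$. Since $P_n\ge1$, part 2) of Lemma 2.3 applies to $\{u_{\kappa_n''}\}$, and so
$$\lim_{\mathcal U}\ \max_{\kappa_n\le k\le\kappa_n'}\ \max_{h\in K}|\langle h,J(u_k-q)\rangle|\le\varepsilon .$$
A point of $E$ nearest to $c_k$ has norm at most $2\|c_k\|$. The limit in (3.5) is therefore at most
$$2\varepsilon\{t(\kappa')-t(\kappa)\}+3R\{d(\kappa')-d(\kappa)\}.$$
Again $G(\kappa')\le G(\kappa)$, and the claim is proved.

Let $\bar t=\lim_{\mathcal U}t_n(n)$. For $0\le a<\bar t$, let $\kappa_n^a$ be the least $k\in[m_n,n]$ with $t_n(k)\ge a$, or $n$ if there is none. Put $\kappa_n^{\bar t}=n$. These positions increase with $a$, and $\kappa_n^0=m_n$. By $(C1)$ and $(E3)$ we have $\gamma_i+\|c_i\|\to0$, so $t(\kappa^a)=a$.

By (3.6), the set $\{a\in[0,\bar t]:G(\kappa^a)\le G(\kappa^0)\}$ contains its supremum. By the claim, this supremum is $\bar t$. Hence
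$$g(\kappa^{\bar t})\le g(\kappa^0)+32\varepsilon\bar t+96R\varepsilon .$$
Neither $g$ nor $\bar t$ depends on $\varepsilon$, so $g(\kappa^{\bar t})\le g(\kappa^0)$. The image of $\mathcal U$ under $n\mapsto m_n$ is a free ultrafilter, so $g(\kappa^0)\le\mu$. Thus
$$e^\tau\min_y\lim_{\mathcal U}\|u_n-y\|^2\le g(\kappa^{\bar t})\le\mu .$$
Taking the supremum over $\mathcal U$ gives $e^\tau\mu\le\mu$, so $\mu=0$.

**Step 5.** *As $j\to\infty$, $\sum_{n\in I}\langle c_n,J(u_{n+1}-x^*)\rangle\to0$ uniformly over intervals $I\subset W_j$.*

Fix $\varepsilon>0$ and take $E$ from $(E2)$. Choose $\eta>0$ such that
$$|\langle h,J(x-x^*)-J(y-x^*)\rangle|\le\varepsilon\|h\|$$
whenever $h\in E$, $\|x\|,\|y\|\le R$ and $\|x-y\|^2\le3\eta$. By Step 4 there is a finite set $D\subset C$ of cluster points of $\{u_n\}$ such that $\operatorname{dist}(u_n,D)^2\le\eta$ for large $n$.

The numbers $\gamma_n+\|c_n\|$ tend to $0$ and have bounded sums over windows. So, for large $j$, every interval $I\subset W_j$ can be cut into intervals $I'$ with $\sum_{n\in I'}(\gamma_n+\|c_n\|)\le\eta/M$. The number of pieces is bounded independently of $j$ and $I$.

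Let $k$ be the first index of a piece $I'$, and choose $q\in D$ with $\|u_k-q\|^2\le\eta$. Since $D$ is finite, (3.4) gives $\|u_{n+1}-q\|^2\le3\eta$ for all $n\in I'$ once $j$ is large. Comparing $J(u_{n+1}-x^*)$ with $J(q-x^*)$, we obtain
$$\Big|\sum_{n\in I'}\langle c_n,J(u_{n+1}-x^*)\rangle\Big|\le2R\Big\|\sum_{n\in I'}c_n\Big\|+\sum_{n\in I'}\{2\varepsilon\|c_n\|+4R\operatorname{dist}(c_n,E)\}.$$
Add these inequalities over the pieces. By $(E1)$–$(E3)$, the upper limit of the total is at most a constant multiple of $\varepsilon$, which is arbitrary.

**Step 6.** *$x_n\to x^*$.*

Since $x^*$ solves $VI^*(F,C)$, Step 4 gives $\limsup_n\langle-Fx^*,J(u_{n+1}-x^*)\rangle\le0$. Together with Step 5, this shows that part 2) of Lemma 2.7 applies to (3.4) with $q=x^*$. So $u_n\to x^*$, and $x_n=u_n+s_n\to x^*$. □

**Remark 3.2.** (a) The case $e_n=0$ contains [17, Theorem 3.1].

(b) The new errors may also enter through $y_n$. If $\xi_n=z_n-Tx_n\to0$ in (1.1), then (1.1) has the form (3.1) with $\alpha_n=1$ and $e_n=\beta_n\xi_n+o(\gamma_n)$. For instance, $1-\alpha_n=O(\lambda_n)$ suffices when the vectors $y_n-Tx_n$ lie in a compact set and $\{\beta_n\xi_n\}$ satisfies $(E3)$.

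(c) Let $\beta_n=1/2$, $\lambda_n=1/(n+1)$ and $h\ne0$. The errors $\lambda_n\cos(n^b)h$ with $0<b\le1$ are admissible, since they are $O(\lambda_n)$, lie on a line and form a convergent series. If $X$ is $p$-uniformly smooth, the errors $e_n=(-1)^n(n+1)^{-b}h$ are allowed for every $b>1/p$: take $s_n=-\sum_{k\ge n}e_k$ and use (2.1). The conditions on size exclude the first example and require $b>1$ in the second.

We turn to necessity. For the rest of this section, $\alpha_n=1$ and the other parameters satisfy $(C1)$, $(C2)$ and

$(C4)'$ $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

If $F=I$ and $T0=0$, then $x^*=0$, and (3.1) started at $0$ reads
$$x_0=0,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_n(1-\lambda_n)Tx_n+e_n.\tag{3.7}$$

**Lemma 3.3.** *Let $Y=\mathbb Rv\oplus Y_0$ be a normed space with $\|v\|=1$ and $\rho(k):=\|v+k\|-1\ge0$ for $k\in Y_0$. Let $P$ be the projection onto $Y_0$ along $v$, and let $T$ be the nonexpansive retraction $Tx=\|x\|v$. For the sequence (3.7) in $Y$, the points $k_n=Px_n$ satisfy*
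$$k_0=0,\qquad k_{n+1}=(1-\beta_n)k_n+Pe_n,\tag{3.8}$$
*so they do not depend on the norm. If $\omega_j:=\max\{\|x_n\|:N_j\le n\le N_{j+1}\}\le1$, then*
$$\sum_{n\in W_j}\beta_n(1-\lambda_n)\rho(k_n)\le4\omega_j+\Big\|\sum_{n\in W_j}e_n\Big\|.$$

*Proof.* Since $PT=0$, (3.8) is clear. The functional $v^*(tv+k)=t$ has norm one. Put $t_n=v^*(x_n)$. If $t_n\le1$, then
$$\|x_n\|\ge\|v+k_n\|-(1-t_n)=t_n+\rho(k_n).$$
Consequently,
$$t_{n+1}\ge(1-\gamma_n)t_n+\beta_n(1-\lambda_n)\rho(k_n)+v^*(e_n).$$
Sum over $W_j$. □

**Theorem 3.4.** *Let $X$ be a separable reflexive Banach space with $\dim X\ge2$. Let $\alpha_n=1$, and assume $(C1)$, $(C2)$ and $(C4)'$. For a sequence $\{e_n\}\subset X$, the following are equivalent:*

(a) *$\{e_n\}$ is admissible.*

(b) *For every equivalent uniformly Gâteaux differentiable norm on $X$, all $T$ and $F$ satisfying $(H)$ for that norm, and every $x_0$, the sequence (3.1) converges strongly to the solution of $VI^*(F,C)$.*

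(c) *For every such norm and every retraction $T$ that is nonexpansive for it and fixes $0$, the sequence (3.7) converges strongly to $0$.*

*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c).

A separable space has an equivalent uniformly Gâteaux differentiable norm [6], so we may take $T=I$. Then $e_n=x_{n+1}-x_n+\gamma_nx_n$ with $x_n\to0$. This gives $(E3)$.

Fix $v\ne0$ and a closed hyperplane $X_0$ with $X=\mathbb Rv\oplus X_0$, and define $P$ and $k_n$ as in (3.8). Let $\{g_l\}_{l\ge1}$ be a dense subset of $X_0$ that is closed under multiplication by positive integers, with $g_1=0$. On $X_0$ define the seminorms
$$\nu_i(k)=\inf_{a\in\mathbb R^i}\Big\{\Big\|k-\sum_{l\le i}a_lg_l\Big\|+\sum_{l\le i}|a_l|\Big\}.$$
We claim that
$$\inf_i\ \limsup_j\sum_{n\in W_j}\nu_i(k_n)=0.\tag{3.9}$$

Suppose not. Then there are $\theta>0$ and $j_1<j_2<\cdots$ with $\sum_{n\in W_{j_i}}\nu_i(k_n)\ge\theta$. Put $\eta_i=1/(i\,|W_{j_i}|)$. Choose weights $w_l>0$ such that
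$$\sum_{l\ge1}w_l=\frac12,\qquad\sum_{l>i}w_l\|g_l\|^2\le\eta_i\quad(i\ge1).$$
To do so, take $w_2,w_3,\dots$ small enough and then adjust $w_1$.

Write the elements of $X^*$ as pairs $(b,f)\in\mathbb R\times X_0^*$, acting by $tv+k\mapsto bt+f(k)$. Put $\pi_l(b,f)=\max\{|b|,|f(g_l)|\}$ and
$$|(b,f)|_*^2=\tfrac12\max\{|b|,\|f\|\}^2+\sum_{l\ge1}w_l\,\pi_l(b,f)^2.$$
This is an equivalent norm on $X^*$. By reflexivity, it is dual to an equivalent norm $|\cdot|$ on $X$.

We check that $|\cdot|$ is uniformly Gâteaux differentiable. By Šmulyan's criterion [6, Theorem II.6.7], it suffices to show that $|\phi_n|_*=|\psi_n|_*=1$ and $|\phi_n+\psi_n|_*\to2$ imply $\phi_n-\psi_n\to0$ weak\*. Passing to subsequences, we may assume that $\phi_n\to\phi=(b,f)$ and $\psi_n\to\psi=(b',f')$ weak\*, and we must show that $\phi=\psi$. Every seminorm $\pi$ satisfies
$$2\pi(\phi_n)^2+2\pi(\psi_n)^2-\pi(\phi_n+\psi_n)^2\ge(\pi(\phi_n)-\pi(\psi_n))^2\ge0.$$
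The left side tends to $0$ for $|\cdot|_*$, and hence for each $\pi_l$. Since $\pi_l$ is weak\* continuous,
$$\pi_l(\phi)=\pi_l(\psi)=\pi_l\big((\phi+\psi)/2\big).$$
For $l=1$ this gives $b=b'$. Now use the indices of the vectors $mg_l$, divide by $m$ and let $m\to\infty$. We obtain $|f(g_l)|=|f'(g_l)|=|f(g_l)+f'(g_l)|/2$. So $f(g_l)=f'(g_l)$ for all $l$, and $\phi=\psi$.

Since $|(b,f)|_*\ge|b|$ and $|(1,0)|_*=1$, we have $|v|=1$ and $\rho(k)=|v+k|-1\ge0$ on $X_0$. Given $k\in X_0$ and $i$, the Hahn–Banach theorem provides $f\in X_0^*$ with $f(k)=\nu_i(k)$ and $|f|\le\nu_i$. Then $\|f\|\le1$ and $|f(g_l)|\le1$ for $l\le i$, so $|(1,f)|_*^2\le1+\eta_i$. Therefore
$$\rho(k)\ge\frac{1+\nu_i(k)}{1+\eta_i}-1\ge\frac{\nu_i(k)}2-\eta_i,\qquad\text{and so}\qquad \sum_{n\in W_{j_i}}\rho(k_n)\ge\frac\theta2-\frac1i .$$
On the other hand, apply (c) to $Tx=|x|v$. Lemma 3.3, $(E3)$ and $(C4)'$ show that $\sum_{n\in W_j}\rho(k_n)\to0$. This contradiction proves (3.9).

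By (3.8), $\nu_i(Pe_n)\le\nu_i(k_n)+\nu_i(k_{n+1})$. So (3.9) also holds with $Pe_n$ in place of $k_n$. Since
$$\operatorname{dist}(e_n,\operatorname{span}\{v,g_1,\dots,g_i\})\le\nu_i(Pe_n),$$
we obtain $(E2)$. Moreover, $\|k\|\le\max\{1,\|g_1\|,\dots,\|g_i\|\}\,\nu_i(k)$. Hence the sums $\sum_{n\in W_j}\operatorname{dist}(e_n,\mathbb Rv)$ are bounded. Apply this to two linearly independent vectors $v$ and $v'$. As $\operatorname{dist}(\cdot,\mathbb Rv)+\operatorname{dist}(\cdot,\mathbb Rv')$ is an equivalent norm on $X$, $(E1)$ follows. □

The next result concerns the telescoping part, for a fixed norm.

**Theorem 3.5.** *Let $X$ be $p$-uniformly smooth. Suppose that there are unit vectors $v,h$ and a constant $\theta>0$ with*
$$\|v+th\|\ge1+\theta|t|^p\qquad(|t|\le1).\tag{3.10}$$
*Let $\alpha_n=1$, assume $(C1)$, $(C2)$ and $(C4)'$, and let $0\le b_n\to0$. The following are equivalent:*

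(a) *$\{b_n^p\}$ is negligible.*

(b) *The sequence (3.1) converges strongly to $x^*$ for all $T,F$ satisfying $(H)$, every $x_0$, and all errors $e_n=s_{n+1}-s_n$ with $\|s_n\|\le b_n$.*

*Proof.* Theorem 3.1 and (2.1) give (a)⇒(b). Conversely, take $Tx=\|x\|v$ and errors in $Y_0=\mathbb Rh$. Then (3.7) stays in $Y=\mathbb Rv\oplus Y_0$. By (3.10) and convexity, Lemma 3.3 applies.

Put $s_0=0$. By (3.8), $k_{n+1}=\{(1-\beta_n)k_n-s_n\}+s_{n+1}$. We can therefore choose $s_{n+1}=\pm b_{n+1}h$ recursively so that $\|k_{n+1}\|\ge b_{n+1}$. Then $\rho(k_n)\ge\theta b_n^p$ for large $n$. Since $x_n\to0$ and $\sum_{n\in W_j}e_n\to0$, Lemma 3.3 gives (a). □

Every space $L^r$ of dimension at least two, $1<r<\infty$, satisfies these assumptions with $p=\min\{r,2\}$. To check (3.10), let $f,g$ be disjointly supported unit vectors. For $r\le2$ take $v=f$ and $h=g$. For $r\ge2$ take $v=2^{-1/r}(f+g)$ and $h=2^{-1/r}(f-g)$, so that $\|v+th\|\ge\sqrt{1+t^2}$.

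## 4. Iterative methods with functional errors

A point $q$ is a *center* of $S:X\to X$ if $\|Sx-q\|\le\|x-q\|$ for all $x$ [8]. In [17, Theorem 4.1] one takes $y_n=S_nx_n$, where $\|S_nx-q\|\le\ell\|x-q\|$ for some $q\in C$ and some constant $\ell$. This case is already covered by the growth condition on $y_n$ in Theorem 3.1. If every point of $C$ is a center, no relation between $\alpha_n$ and $\lambda_n$ is needed.

**Theorem 4.1.** *Assume $(H)$, $(C1)$, $(C2)$, $(C4)$ and $\alpha_n\to1$, and let $\{e_n\}$ be as in Theorem 3.1. Suppose that every point of $C$ is a center of each mapping $S_n:X\to X$. Then the sequence (3.1) with $y_n=S_nx_n$ tends in norm to the solution of $VI^*(F,C)$.*

*Proof.* Relations (3.2) and (3.3) hold with $\zeta_n=z_n$ and $r_n=0$. So Steps 1–6 in the proof of Theorem 3.1 apply without change. □

**Remark 4.2.** Theorem 4.1 allows any choice $y_n\in\overline{co}\{T^ix_n:i\ge0\}$. For these errors, [17, Remark 4.3] requires $1-\alpha_n=o(\lambda_n)$.

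## 5. Some results in Hilbert spaces and their renormings

The norms constructed in Theorem 3.4 need not have a weakly sequentially continuous duality mapping. The next theorem shows that admissibility is the exact condition within the setting of [17] as well.

**Theorem 5.1.** *Let $H$ be a real Hilbert space with $\dim H\ge2$. Let $\alpha_n=1$, and assume $(C1)$, $(C2)$ and $(C4)'$. For a sequence $\{e_n\}\subset H$, the following are equivalent:*

(a) *$\{e_n\}$ is admissible.*

(b) *Whenever $H$ is given an equivalent norm with weakly sequentially continuous duality mapping, $T$ is nonexpansive with a fixed point, and $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$, the sequence (3.1) converges strongly to $x^*$ for every $x_0$.*

*Proof.* Theorem 3.1 gives (a)⇒(b). Assume (b). The choice $F=I$ is allowed, and $T=I$ gives $(E3)$ as before.

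We use orthogonal decompositions $H=H_0\oplus H_1\oplus\cdots$ in which $H_i$ is finite-dimensional for $i\ge1$. Give these $H_i$ smooth norms $|\cdot|_i$, uniformly equivalent to $\|\cdot\|$, and put
$$|x|^2=\|x^0\|^2+\sum_{i\ge1}|x^i|_i^2 .$$
The duality mapping of $|\cdot|$ acts componentwise, so it is weakly sequentially continuous. If each $T_i$ is nonexpansive on $(H_i,|\cdot|_i)$ and fixes $0$, then $T=0\oplus T_1\oplus T_2\oplus\cdots$ is nonexpansive. For this $T$, (3.7) splits into its components.

Suppose that $(E2)$ fails for some $\varepsilon>0$. Then $H$ is infinite-dimensional, and we construct the $H_i$ inductively. With $E=H_1\oplus\dots\oplus H_{i-1}$, choose $j_i>j_{i-1}$ such that
$$\sum_{n\in W_{j_i}}\operatorname{dist}(e_n,E)>\varepsilon.$$
Let $K_i$ be spanned by the components orthogonal to $E$ of the vectors $e_n$, $n\in W_{j_i}$. Choose a unit vector $v_i\perp E\oplus K_i$, and put
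$$H_i=\mathbb Rv_i\oplus K_i,\qquad|tv_i+k|_i=(|t|^{p_i}+\|k\|^{p_i})^{1/p_i},\qquad T_ix=|x|_iv_i,$$
where $p_i\in(1,2]$ is still to be chosen.

By (3.8), the $K_i$-component $k_n$ of $x_n$ does not depend on $p_i$, and $\|k_n\|+\|k_{n+1}\|\ge\operatorname{dist}(e_n,E)$ for $n\in W_{j_i}$. So the sum of $\|k_n\|$ over $W_{j_i}\cup W_{j_i+1}$ exceeds $\varepsilon/2$. As $p_i\downarrow1$, we have $\rho_i(k):=|v_i+k|_i-1\to\|k\|$. Choose $p_i$ so that the sum of $\rho_i(k_n)$ over these two windows also exceeds $\varepsilon/2$.

Let $H_0$ be the orthogonal complement of all the $H_i$, $i\geq1$. By (b), $x_n\to0$. Lemma 3.3, applied in $H_i$, and $(E3)$ then force the last sums to tend to $0$ as $i\to\infty$. This contradiction proves $(E2)$.

Suppose now that $(E1)$ fails. By $(E2)$, there is a vector $h$ for which the sums $\sum_{n\in W_j}|\langle e_n,h\rangle|$ are unbounded. Let $H_1$ be a plane containing $h$, and let $H_0=H_1^\perp$. The projections of the $e_n$ onto $H_1$ are not admissible. Theorem 3.4 therefore supplies a smooth norm and a nonexpansive retraction $T_1$ on $H_1$, fixing $0$, for which the $H_1$-component of (3.7) does not tend to $0$. This contradicts (b). □

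Condition $(E2)$ cannot be omitted from Theorem 3.1 even for the Hilbert norm and a linear mapping.

**Example 5.2.** Regard complex $\ell_2$, with unit vectors $h_m$, $m\ge1$, as a real Hilbert space. Let $\beta_n=1/2$, $\lambda_n=1/(n+1)$, $\theta_m=2^{-m}$ and $Th_m=e^{2i\theta_m}h_m$. Put
$$e_n=4^{-m}e^{i(n+1)\theta_m}h_m\qquad(4^m\le n<2\cdot4^m),$$
and $e_n=0$ for all other $n$. Then $\|e_n\|\le2\lambda_n$, and the partial sums within the $m$-th block have norm at most $\pi2^{-m}$. So $(E1)$ and $(E3)$ hold.

Write $N=4^m$, and let $e^{in\theta_m}a_n$ be the $m$-th coordinate of the sequence (3.7). For $N\le n<2N$,
$$a_{n+1}=\big(\cos\theta_m-\tfrac12\lambda_ne^{i\theta_m}\big)a_n+\frac1N,\qquad\text{so}\qquad\Big|a_{n+1}-a_n-\frac1N\Big|\le\frac{|a_n|}N .$$
Summation gives $\max_{N\le n\le2N}|a_n|\ge1/3$. Hence $x_n\not\to0$.

## 6. Application in minimization

We consider the problem treated in [17, 25]. Let $K$ be a nonempty closed convex subset of a Hilbert space $H$, let $A\neq0$ be a bounded linear operator on $H$, and let $b\in H$. Assume that the set $S_b$ of minimizers of $\|Ax-b\|^2$ over $K$ is nonempty. For $0<\mu<2\|A\|^{-2}$, the mapping
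$$Tx=P_K(x-\mu A^*(Ax-b))$$
is nonexpansive and $Fix(T)=S_b$ (see [25]). Let $\theta:H\to\mathbb R$ be differentiable, with $\theta'$ Lipschitzian and strongly monotone. Its minimizer $\tilde x$ over $S_b$ is the solution of $VI^*(\theta',S_b)$.

In the following method the gradient errors $\xi_n$ need not tend to $0$. In addition, each iterate is rounded by a mapping $Q_n$, and the remainder is carried into the next step, as in error feedback [18].

**Theorem 6.1.** *Let $\{\xi_n\}$ lie in a compact subset of $H$ and satisfy $\frac1n\sum_{k<n}\xi_k\to0$. Let $Q_n:H\to H$ satisfy $\sup_x\|Q_nx-x\|=o(n^{-1/2})$. Let $x_0\in H$, $s_0=0$ and*
$$\begin{cases}w_n=\frac12x_n+\frac12\Big\{Tx_n-\dfrac{\theta'(Tx_n)+\xi_n}{n+1}\Big\}-s_n,\\[2mm] x_{n+1}=Q_nw_n,\qquad s_{n+1}=x_{n+1}-w_n.\end{cases}$$
*Then $x_n\to\tilde x$ in norm.*

*Proof.* This is (3.1) with $\alpha_n=1$, $\beta_n=1/2$, $\lambda_n=1/(n+1)$ and $e_n=-\gamma_n\xi_n+s_{n+1}-s_n$. Compactness gives $(E1)$ and $(E2)$ for $\{\gamma_n\xi_n\}$. Since $\sum_{k<n}\xi_k=o(n)$, summation by parts gives $(E3)$. Finally, $\sigma(s_n)=\|s_n\|^2=o(\gamma_n)$. Theorem 3.1 applies. □
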